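\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Rank}{rank}

\title{\LARGE \bf
A Graph-Theoretic Characterization of\\ Generic Discrete-Time Flatness
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A discrete-time system is flat if its trajectories correspond one-to-one to arbitrary sequences, by maps with finitely many forward- and backward-shifts. Tests are available for the subclasses of forward-flat and backward-flat systems. We ask when flatness in the general sense follows from the system graph, which only records which variables enter which equation. For generic submersive systems around an equilibrium, we answer this question for all numbers of states and inputs. Here, generic refers to almost all polynomial perturbations of sufficiently high degree that respect the graph. Such a system is flat if and only if the inputs can be linked by disjoint paths to some set of equally many vertices, and all linkings to this set have the same length and meet every cycle. Up to a backward-shift, the variables of the set then form a flat output. Otherwise there is no flat output with any number of shifts, not even a continuous one, and no regular linearizing dynamic feedback. The graph condition can be checked in polynomial time for a fixed number of inputs, and is NP-complete in general. We also determine the graphs for which Euler-discretizations are generically flat.
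\end{abstract}

\section{Introduction}

Flatness entered nonlinear control theory with the work of Fliess, L\'{e}vine, Martin and Rouchon on continuous-time systems \cite{FLMR}. The trajectories of a flat system are parameterized by a freely assignable output, which simplifies motion planning and tracking. The property is frequent among engineering models, although it is exceptional among all systems \cite{Rouchon}. One may suspect that the sparsity of physical models accounts for part of this discrepancy.

In discrete time, Diwold, Kolar and Sch\"{o}berl \cite{DKS} have defined flatness by a one-to-one correspondence of trajectories which may involve both future and past values. The two one-sided special cases are well understood. Forward-flatness can be tested by the methods of \cite{KSD} and \cite{KDS}, and backward-flatness by those of \cite{SKS} and \cite{KSS}. For the general notion there is the algebraic condition of \cite{Kaldmae}, which does not amount to a finite test, see the discussion in \cite{KSS}. A basic difficulty is that a proof of non-flatness must exclude flat outputs with arbitrarily many shifts in both directions.

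The two examples of \cite{DKS} are flat for different reasons. The academic example relies on a cancellation between two products. For the induction motor, it seems to matter only which variables occur in which equation. This suggests the question of the present paper: for which dependency graphs is a generic nonlinear system flat? We show that, for submersive systems around an equilibrium, these are exactly the graphs with a \emph{balanced set} of vertices, a notion defined by linkings and cycles. If there is a balanced set, then its variables form a flat output up to a backward-shift. If there is none, then a generic system does not even admit a continuous, possibly non-invertible parameterization by free sequences. Hence, generically within each graph, nothing is gained by allowing more complicated flat outputs, merely continuous maps, or regular dynamic feedbacks that do not preserve the correspondence of trajectories. Backward-shifts, in contrast, do enlarge the class of graphs. Genericity is understood with respect to all polynomial perturbations up to a sufficiently large degree that respect the graph, see Definition~\ref{def:generic}.

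The question is modeled on Lin's structural controllability \cite{Lin}, for which a nonlinear counterpart is given in \cite{AAM}. For a \emph{prescribed} output of a structured linear or linear parameter-varying system, invariant zeros and flatness have been described by paths and cycles in \cite{vdW} and \cite{MB}, and our graph condition is of this type. The closest nonlinear work is that of Kaminski and Ollivier \cite{KO}, who use Jacobi's bound to study continuous-time systems with flat outputs among their own variables. Our sufficient condition is a two-sided discrete-time analogue of theirs. Continuous-time consensus networks are treated in \cite{ZF}. The main new point here is the converse, which excludes \emph{all} flat outputs. Its proof replaces differential geometry by the canonical Ramsey theorem of Erd\H{o}s and Rado \cite{ER}. The idea of applying Ramsey theory to rules with a finite window is known from distributed computing \cite{NS}, and the counting inequality that we combine it with is of a kind used in model theory \cite{Hrushovski}, \cite{Koiran}.

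Section~\ref{sec:structured} introduces balanced sets and constructs the corresponding flat outputs. Section~\ref{sec:necessity} proves the converse and states the resulting characterization. In Section~\ref{sec:applications} we treat Euler-discretizations and the complexity of the graph condition.

\section{Flatness of Structured Discrete-Time Systems}\label{sec:structured}

We study time-invariant systems
\begin{equation}
x^{i,+}=f^{i}(x,u)\,,\quad i=1,\dots,n\label{eq:sys}
\end{equation}
with $n$ states, $m\geq1$ inputs, and an equilibrium at the origin, $f(0)=0$. The map $f$ is smooth, and since flatness is a local property we may take it to be defined on all of $\mathbb{R}^{n+m}$. We write $w=(x,u)$, and call the system submersive if $\Rank(\partial_{w}f(0))=n$. A trajectory is a solution $w(k)$, $k\in\mathbb{Z}$, of \eqref{eq:sys}.

\subsection{Parameterization of Solutions}

We use the trajectory-based notion of \cite[Sec.~II]{DKS}. As it involves no derivatives, it is also meaningful for maps that are merely continuous.

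\begin{defn}\label{def:flat}
A submersive system \eqref{eq:sys} is flat if there are smooth maps
\begin{equation}
\begin{aligned}
w(k)&=F(y(k-r_{1}),\dots,y(k+r_{2}))\,,\\
y(k)&=\varphi(w(k-q),\dots,w(k+q))
\end{aligned}\label{eq:flat}
\end{equation}
with $\dim(y)=m$, defined near the origin and vanishing there, with two properties. First, $F$ turns every sufficiently small sequence $y$ into a trajectory. Second, the maps are mutually inverse on sufficiently small sequences and trajectories, including finite pieces long enough for the compositions to be defined. If $F$ and $\varphi$ are only required to be continuous, we say that the system is $C^{0}$-flat.
\end{defn}

After a backward-shift of the flat output $y$ we can assume $r_{1}=0$, which is the normalization of \cite[Def.~1]{DKS}. The system is forward-flat if $r_{1}=0$ can be achieved with a map $\varphi$ that contains no past values.

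We call \eqref{eq:sys} linearizable by a regular dynamic feedback if there is a smooth feedback $z^{+}=\alpha(x,z,v)$, $u=\beta(x,z,v)$ whose closed loop is static feedback linearizable around an equilibrium with $w=0$. The only regularity we ask for is that no component of $\beta$ is constant on a nonempty open set. The feedback constructed for flat systems in \cite[Thm.~3]{DKS} has this property, since its map $\beta$ is a submersion.

All these properties imply the following much weaker one, in which invertibility is dropped and $\dim(y)$ is arbitrary.

\begin{defn}\label{def:param}
A parameterization of \eqref{eq:sys} is a continuous map $F:O^{r+1}\to\mathbb{R}^{n+m}$, with some $r\geq0$ and a nonempty open subset $O$ of a Euclidean space, such that
\begin{equation}
w(k)=F(y(k),\dots,y(k+r))\label{eq:param}
\end{equation}
is a trajectory for every sequence $y$ in $O$, and no component $F^{j}$ is constant on a nonempty open set.
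\end{defn}

\begin{lem}\label{lem:param}
A system that is $C^{0}$-flat or linearizable by a regular dynamic feedback has a parameterization.
\end{lem}

\begin{proof}
In the first case, let $r_{1}=0$, $r=r_{2}$, and let $O$ be a small neighborhood of the origin. By submersivity, the small pieces $(w(-q),\dots,w(r+q))$ of solutions form a manifold on which the components of $w(0)$ are part of a coordinate system, see \cite[Sec.~II]{DKS}. The shifts of $\varphi$ define a continuous map $\Phi$ from this manifold to the tuples $(y(0),\dots,y(r))$, and $F\circ\Phi=w(0)$. Every tuple in $O^{r+1}$ lies in the image of $\Phi$, as one sees by extending it with zeros and applying $F$. If $F^{j}$ were constant on a nonempty open subset of $O^{r+1}$, the coordinate $w^{j}(0)$ would be constant on its nonempty open preimage, which is impossible.

In the second case, the Brunovsky normal form expresses $(x,z,v)(k)$ by a submersion, hence by an open map, in terms of finitely many values $y(k),\dots,y(k+r)$ of a freely assignable sequence. Composing this map with $(x,\beta)$ gives a parameterization.
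\end{proof}

\subsection{System Graphs and Balanced Sets}

We index the components of $w$ by $V=X\cup U$, where $X=\{1,\dots,n\}$ corresponds to the states and $U$ to the inputs. A system graph $G=(V,E)$ is a directed graph in which no edge ends in $U$. Loops are allowed and count as cycles. Let $P_{i}$ be the set of predecessors of $i\in X$, and write $w^{S}=(w^{j})_{j\in S}$ for $S\subset V$. We say that $f$ has the graph $G$ if $f(0)=0$ and
\begin{equation}
f^{i}=f^{i}(w^{P_{i}})\,,\quad i=1,\dots,n\,.\label{eq:structure}
\end{equation}
Throughout the paper $G$ is assumed to be \emph{submersive}, which means that pairwise distinct predecessors can be chosen for the $n$ states. Otherwise no system with the graph $G$ is submersive. We set
\begin{equation}
N=2n+|E|+1\,,\label{eq:N}
\end{equation}
and denote by $\mathcal{P}_{d}$ the vector space of polynomial maps of degree at most $d$ that have the graph $G$.

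\begin{defn}\label{def:generic}
A property holds for almost all systems with the graph $G$ if, for every smooth $f_{0}$ with the graph $G$ and every $d\geq N^{2}$, it holds for $f=f_{0}+p$ for all $p\in\mathcal{P}_{d}$ outside a set of Lebesgue measure zero.
\end{defn}

Such a property is prevalent in the sense of \cite{HSY}, and the choice $f_{0}=0$ covers polynomial systems with generic coefficients. Since $G$ is submersive, some $n\times n$ minor of $\partial_{w}f(0)$ is a nonzero polynomial in the numbers $\partial_{w^{j}}f^{i}(0)$, $j\in P_{i}$. Thus almost all systems are submersive.

For a set $Y\subset V$ of $m$ vertices, a \emph{linking} to $Y$ consists of $m$ vertex-disjoint directed paths from $U$ to $Y$. Paths without edges are allowed, and the length of a linking is its total number of edges.

\begin{defn}\label{def:balanced}
A set $Y$ of $m$ vertices is balanced if
\begin{enumerate}
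\item[(a)] there is a linking to $Y$,
\item[(b)] all linkings to $Y$ have the same length, and
\item[(c)] every linking to $Y$ has a vertex in common with every directed cycle of $G$.
\end{enumerate}
\end{defn}

For the proofs we translate this into a statement about the equations. An \emph{occurrence} is a pair $(j,s)$ of a variable and a shift. The occurrences of the $i$-th equation are $(i,1)$ on its left-hand side and $(j,0)$, $j\in P_{i}$, on its right-hand side. An \emph{assignment} for $Y$ selects an occurrence $(\pi(i),s_{i})$ in each equation $i$, such that $\pi:X\to V\setminus Y$ is a bijection. Its \emph{weight} is $\sum_{i}s_{i}$.

\begin{lem}\label{lem:assign}
A set $Y$ of $m$ vertices is balanced if and only if it has an assignment and all its assignments have the same weight.
\end{lem}

\begin{proof}
Given an assignment, let $S=\{i:s_{i}=1\}$. Then $\pi$ is the identity on $S$, and $S\subset X\setminus Y$. Consider the edges $\pi(i)\to i$ with $i\in X\setminus S$. They avoid $S$. Every vertex of $V\setminus S$ outside $U$ is the head of exactly one of them, and every vertex of $V\setminus S$ outside $Y$ is the tail of exactly one. None of them enters $U$ or leaves $Y$. Hence they split $V\setminus S$ into a linking to $Y$ and a possibly empty family of cycles, all mutually disjoint.

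Conversely, every disjoint union of a linking and cycles arises in this way, with $S$ the set of uncovered vertices. The weight $|S|$ equals $n$ minus the number of edges of the union. Cycles can be deleted from such a union, and a cycle that misses a linking can be added to it. Therefore all unions have the same number of edges exactly if (b) and (c) hold.
\end{proof}

\subsection{Construction of Flat Outputs}

If $Y$ is balanced, the system equations can be solved block by block for the remaining variables, provided that each equation of a block is evaluated at a suitable time step.

\begin{thm}\label{thm:suff}
Let $Y$ be a balanced set, and let \eqref{eq:sys} be a submersive system with the graph $G$ such that
\begin{equation}
\det\partial_{w^{V\setminus Y}}(x-f)(0)\neq0\,.\label{eq:det}
\end{equation}
Then the system is flat, and \eqref{eq:flat} holds with $y=w^{Y}$ and $r_{1},r_{2}\leq n$. Condition \eqref{eq:det} is met by almost all systems with the graph $G$.
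\end{thm}

\begin{proof}
Fix an assignment and put $v^{i}(k)=w^{\pi(i)}(k+s_{i})$. If equation $i$ is evaluated at time $k$, an occurrence $(\pi(l),s)$ in it stands for $v^{l}(k+s-s_{l})$. For each such occurrence we draw an arc $l\to i$ of weight $s-s_{l}\in\{-1,0,1\}$, and obtain an auxiliary multigraph $\mathcal{A}$ on $X$.

Along a cycle of $\mathcal{A}$, let every equation select the occurrence that defines its incoming arc. The result is again an assignment for $Y$, and its weight differs from the original one by the weight of the cycle. By Lemma~\ref{lem:assign}, all cycles of $\mathcal{A}$ have weight zero.

In a strongly connected component $C$ of $\mathcal{A}$, all walks from a vertex $l$ to a fixed root therefore have the same weight $t_{l}$. For every arc $l\to i$ within $C$ we get $t_{l}=t_{i}+s-s_{l}$. We evaluate each equation $i\in C$ at time $k+t_{i}$. The resulting $|C|$ equations contain the variables $v^{l}$, $l\in C$, only through the $|C|$ values
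\begin{equation}
v^{l}(k+t_{l})\,,\quad l\in C\,.\label{eq:unknowns}
\end{equation}
Order the components such that arcs between them lead from earlier to later ones. Then all other arguments of these equations are shifts of $y=w^{Y}$ or of variables of earlier components.

With its columns ordered according to $\pi$, the matrix in \eqref{eq:det} is block triangular. Its diagonal blocks are the Jacobian matrices of the above square systems with respect to \eqref{eq:unknowns} at the origin, so these are regular. By the implicit function theorem, each square system is equivalent near the origin to a smooth formula for \eqref{eq:unknowns} in terms of the other arguments. Successive substitution yields a map $F$. It turns every small sequence $y$ into a trajectory with $w^{Y}=y$, and it recovers every small solution from $w^{Y}$.

The value $w^{\pi(i)}(k)=v^{i}(k-s_{i})$ is computed from equations evaluated at times $k-s_{i}+\tau$, where $\tau$ is the weight of a walk in $\mathcal{A}$ that ends in $i$. Removing cycles from the walk shows $|\tau|\leq n-1$. Hence only the time steps $k-n,\dots,k+n$ are involved.

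Finally, the determinant \eqref{eq:det} is a polynomial in the numbers $\partial_{w^{j}}f^{i}(0)$, $j\in P_{i}$. Set those with $j=\pi(i)$ and $s_{i}=0$ equal to $-\lambda$, and all others to zero. The determinant becomes a polynomial in $\lambda$ with leading coefficient $\pm1$. Thus it does not vanish identically, and \eqref{eq:det} holds for almost all systems.
\end{proof}

The next example shows that backward-shifts cannot be avoided in Theorem~\ref{thm:suff}. In examples we denote the vertices by the names of the variables.

\begin{example}\label{ex:four}
Let $G$ be the graph given by the dependencies in
\begin{equation}
\begin{aligned}
x^{1,+}&=u^{1}\,, & x^{3,+}&=x^{4}+x^{1}+u^{2}+x^{1}u^{2}\,,\\
x^{2,+}&=u^{2}\,, & x^{4,+}&=x^{3}+x^{2}+u^{1}+x^{2}u^{1}\,.
\end{aligned}\label{eq:ex}
\end{equation}
A linking to $Y=\{x^{1},x^{4}\}$ consists of $u^{1}\to x^{1}$ and one of the paths $u^{2}\to x^{2}\to x^{4}$ and $u^{2}\to x^{3}\to x^{4}$. The only cycle is $x^{3}\to x^{4}\to x^{3}$. So $Y$ is balanced, and almost all systems with this graph are flat. For \eqref{eq:ex} itself, with $y=(x^{1},x^{4})$ and shifts written as subscripts,
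\[
x^{2}=\frac{y_{[1]}^{2}-y_{[-1]}^{2}-y_{[1]}^{1}-y_{[-1]}^{1}}{2+y_{[1]}^{1}+y_{[-1]}^{1}}\,,
\]
and $u^{1}$, $u^{2}$, $x^{3}$ follow from the system equations.

By \cite[Cor.~5, Thm.~6]{KSD}, a forward-flat system with $\Rank(\partial_{u}f)=m$ has a nonzero vector field $\vartheta\in\mathrm{span}\{\partial_{u}\}$ such that all $\vartheta(f^{i})$ are functions of $f$. Where the $\partial_{u^{1}}$-component of $\vartheta$ is nonzero, the quotient $\partial_{u^{1}}f^{4}/\partial_{u^{1}}f^{1}$ is then a function of $f$. The vector field $(\partial_{x^{3}}f^{4})\partial_{x^{2}}-(\partial_{x^{2}}f^{4})\partial_{x^{3}}$ annihilates $f$, so that
\[
(\partial_{x^{3}}f^{4})\,\partial_{x^{2}}\partial_{u^{1}}f^{4}=(\partial_{x^{2}}f^{4})\,\partial_{x^{3}}\partial_{u^{1}}f^{4}\,.
\]
This fails near the origin for \eqref{eq:ex} and for almost all systems with its graph. The $\partial_{u^{2}}$-component is excluded by symmetry, and hence these systems are not forward-flat. Reversing time in \eqref{eq:ex} and changing the signs of $x^{3}$ and $x^{4}$ reproduces the system. By \cite{SKS}, \eqref{eq:ex} is therefore not backward-flat either.
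\end{example}

\section{Necessity of the Graph Condition}\label{sec:necessity}

We now show that every parameterization of a generic system produces a balanced set. If there were no such set, the parameterization would provide many solutions of individual system equations that are composed of too few different numbers.

\subsection{Nondegenerate Systems}

\begin{defn}\label{def:nondeg}
A system with the graph $G$ is nondegenerate if the following holds for all sets $Z_{i}\subset\mathbb{R}^{P_{i}}\setminus\{0\}$ with $|Z_{i}|\leq N^{2}$, $i\in X$. Among the coordinates of the points $z\in Z_{i}$ and the values $f^{i}(z)$, taken together for all $i$, there are at least $\sum_{i}|Z_{i}|$ different real numbers.
\end{defn}

\begin{lem}\label{lem:nondeg}
Almost all systems with the graph $G$ are nondegenerate.
\end{lem}

\begin{proof}
Suppose that for $f=f_{0}+p$ a family with $\tau=\sum_{i}|Z_{i}|$ points involves only the numbers $\xi_{1},\dots,\xi_{\sigma}$, where $\sigma<\tau$. The type of the family records $\sigma$, the sizes $|Z_{i}|$, and which $\xi_{l}$ is placed in each coordinate and each value. There are finitely many types, and we fix one.

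Let $\Omega\subset\mathbb{R}^{\sigma}$ be the open set of all $\xi$ for which the points $z(\xi)$ of each $Z_{i}$ are distinct and nonzero. On $\Omega\times\mathcal{P}_{d}$, the type prescribes $\tau$ equations of the form
\begin{equation}
p^{i}(z(\xi))+f_{0}^{i}(z(\xi))=\xi_{l}\,.\label{eq:interp}
\end{equation}
For $z\in Z_{i}$, there is a product of $|Z_{i}|\leq d$ affine functions on $\mathbb{R}^{P_{i}}$ which vanishes at the origin and at the other points of $Z_{i}$, but not at $z$. Thus the Jacobian matrix of \eqref{eq:interp} with respect to $p$ has rank $\tau$. The solutions $(\xi,p)$ form a smooth manifold of dimension $\dim\mathcal{P}_{d}+\sigma-\tau<\dim\mathcal{P}_{d}$, and its projection to $\mathcal{P}_{d}$ has measure zero.
\end{proof}

\subsection{Time Windows of the System Variables}

The shifts on which a component of \eqref{eq:param} depends may vary from point to point. To obtain a fixed set of shifts for each component, we restrict $y$ to suitable sequences. We call $\gamma=(\gamma_{0},\dots,\gamma_{r})$ increasing if $\gamma_{0}<\dots<\gamma_{r}$. The canonical Ramsey theorem \cite{ER} states:

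\emph{For every function $c$, with arbitrary range, on the increasing $(r+1)$-tuples of positive integers, there are an infinite set $M$ of positive integers and a set $D\subset\{0,\dots,r\}$ such that, for increasing tuples in $M$, $c(\gamma)=c(\gamma')$ holds if and only if $\gamma$ and $\gamma'$ agree on $D$.}

\begin{lem}\label{lem:ramsey}
For every parameterization $F$ there are points $\eta_{1},\eta_{2},\ldots\in O$ and nonempty sets $D_{j}\subset\{0,\dots,r\}$, $j\in V$, with the following property. With $\eta_{\gamma}=(\eta_{\gamma_{0}},\dots,\eta_{\gamma_{r}})$, all increasing tuples satisfy $F^{j}(\eta_{\gamma})\neq0$ and
\[
F^{j}(\eta_{\gamma})=F^{j}(\eta_{\gamma'})\iff\gamma\text{ and }\gamma'\text{ agree on }D_{j}\,.
\]
\end{lem}

\begin{proof}
The level sets of $F^{j}$ are closed and have empty interior. Hence each condition $F^{j}(\eta_{\gamma})\neq0$ defines an open and dense subset of the completely metrizable space $O^{\mathbb{N}}$. The same is true for $F^{j}(\eta_{\gamma})\neq F^{j}(\eta_{\gamma'})$ if $\gamma$ and $\gamma'$ have no entry in common, because $\eta_{\gamma}$ can then be moved while $\eta_{\gamma'}$ stays fixed. By Baire's theorem, some sequence meets all of these countably many conditions.

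We apply the canonical Ramsey theorem to $c(\gamma)=F^{j}(\eta_{\gamma})$ for one $j$ after the other, passing to a subsequence each time. No $D_{j}$ is empty, since tuples without common entries give different values.
\end{proof}

\begin{thm}\label{thm:nec}
If a nondegenerate system with the graph $G$ has a parameterization, then $G$ has a balanced set.
\end{thm}

\begin{proof}
Choose the points and sets of Lemma~\ref{lem:ramsey}, and let $a_{j}=\min D_{j}$ and $b_{j}=\max D_{j}$. For an infinite sequence $\gamma_{0}<\gamma_{1}<\cdots$ of positive integers, let $w_{\gamma}(k)$, $k\geq0$, be the solution obtained from \eqref{eq:param} with $y(k)=\eta_{\gamma_{k}}$. All its components are nonzero, and
\begin{equation}
w_{\gamma}^{j}(k)=w_{\gamma'}^{j}(k)\iff\gamma,\gamma'\text{ agree on }k+D_{j}\,.\label{eq:canonical}
\end{equation}

\emph{Step 1: Windows.} The window of an occurrence $(j,s)$ is the interval $[a_{j}+s,b_{j}+s]$. The window $W_{i}$ of equation $i$ is the smallest interval containing
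\[
R_{i}=\textstyle\bigcup_{j\in P_{i}}D_{j}\subset\{0,\dots,r\}\,.
\]
If $\gamma$ is changed at a single position of $1+D_{i}$, then by \eqref{eq:canonical} the value $w_{\gamma}^{i}(1)=f^{i}(w_{\gamma}^{P_{i}}(0))$ changes. So some argument of $f^{i}$ changes, and the position belongs to $R_{i}$. Consequently, the windows of all occurrences of equation $i$ are contained in $W_{i}$. We call an occurrence of equation $i$ \emph{full} if its window is equal to $W_{i}$.

\emph{Step 2: Selection of full occurrences.} We claim that a full occurrence can be selected in every equation such that the selected variables are distinct. Otherwise, by Hall's marriage theorem, there is a set $C$ of equations whose full occurrences involve at most $|C|-1$ variables. A variable $j$ can be full only in equations whose window has the length $b_{j}-a_{j}$. After splitting $C$ according to this length and keeping a suitable part, we may assume that all $W_{i}$, $i\in C$, have the same length $\ell\geq0$.

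We evaluate equation $i\in C$ at time $k_{i}=r-\min W_{i}\geq0$, so that $k_{i}+W_{i}=[r,r+\ell]$. Let $\Gamma$ be the set of all sequences with
\[
\gamma_{k}\in\{kN+1,\dots,kN+N\}\quad\text{for }k\in\{r,r+\ell\}
\]
and $\gamma_{k}=kN+1$ for all other $k$. They are increasing, and $|\Gamma|=N^{e}$ with $e=1$ for $\ell=0$ and $e=2$ otherwise. Put
\[
Z_{i}=\{w_{\gamma}^{P_{i}}(k_{i}):\gamma\in\Gamma\}\,,\quad i\in C\,,
\]
and $Z_{i}=\emptyset$ for $i\notin C$. For $i\in C$, the set $k_{i}+R_{i}$ contains both $r$ and $r+\ell$. By \eqref{eq:canonical}, $Z_{i}$ therefore consists of $N^{e}$ distinct nonzero points.

The numbers counted in Definition~\ref{def:nondeg} are the values $w_{\gamma}^{j}(k_{i}+s)$, where $\gamma\in\Gamma$ and $(j,s)$ is an occurrence of an equation $i\in C$. For a full occurrence we have $k_{i}+s=r-a_{j}$, regardless of $i$. Thus all full occurrences together contribute at most $(|C|-1)N^{e}$ numbers. For any other occurrence, the set $k_{i}+s+D_{j}$ misses $r$ or $r+\ell$, and by \eqref{eq:canonical} the occurrence contributes at most $N^{e-1}$ numbers. By \eqref{eq:N}, the system has fewer than $N$ occurrences. The total is thus at most
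\[
(|C|-1)N^{e}+(N-1)N^{e-1}<|C|N^{e}=\textstyle\sum_{i}|Z_{i}|\,.
\]
This contradicts nondegeneracy and proves the claim.

\emph{Step 3: The balanced set.} Let $(\pi(i),s_{i})$ be the selected full occurrences. They form an assignment for the set $Y=V\setminus\pi(X)$, which has $m$ elements. If $(\pi'(i),s_{i}')$ is any assignment for $Y$, then Step~1 gives
\[
a_{\pi(i)}+s_{i}\leq a_{\pi'(i)}+s_{i}'\,,\quad b_{\pi'(i)}+s_{i}'\leq b_{\pi(i)}+s_{i}\,.
\]
We sum over $i$. Since $\pi$ and $\pi'$ are bijections onto the same set, the terms $a_{j}$ and $b_{j}$ cancel, and
\[
\textstyle\sum_{i}s_{i}\leq\sum_{i}s_{i}'\leq\sum_{i}s_{i}\,.
\]
By Lemma~\ref{lem:assign}, $Y$ is balanced.
\end{proof}

\begin{rem}
The number $N$ does not depend on $r$, because only the two ends of a window are varied. This is why a single exceptional set of measure zero serves for all numbers of shifts. Moreover, the parameterization need not take values near the origin. Without a balanced set, a nondegenerate system is thus not flat around any of its equilibria.
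\end{rem}

\subsection{Characterization of Generic Flatness}

Combining both directions, we arrive at the main result.

\begin{thm}\label{thm:main}
For almost all systems \eqref{eq:sys} with a given submersive graph $G$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] $G$ has a balanced set.
\item[(b)] The system is flat, and \eqref{eq:flat} holds with $r_{1},r_{2}\leq n$ for an output consisting of $m$ of the variables $x$, $u$.
\item[(c)] The system is flat.
\item[(d)] The system is $C^{0}$-flat.
\item[(e)] The system is linearizable by a regular dynamic feedback.
\item[(f)] The system has a parameterization.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm:suff} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c)$\Rightarrow$(d) is immediate. The implication (c)$\Rightarrow$(e) is \cite[Thm.~3]{DKS}. By Lemma~\ref{lem:param}, each of (d) and (e) implies (f). Lemma~\ref{lem:nondeg} and Theorem~\ref{thm:nec} give (f)$\Rightarrow$(a).
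\end{proof}

The condition simplifies if every state enters its own equation. We call a set $Y$ of $m$ vertices \emph{covering} if there is a linking to $Y$, and every such linking passes through all states.

\begin{cor}\label{cor:loops}
If $G$ has a loop at every state, then the balanced sets are the covering sets, and the output $w^{Y}$ of Theorem~\ref{thm:suff} is forward-flat. For almost all systems with such a graph, flatness and forward-flatness are therefore equivalent.
\end{cor}

\begin{proof}
A linking that meets every loop passes through all states. Conversely, such a linking has length $n$ and meets every cycle. For a covering set, the assignments have weight zero, so $s_{i}=0$ for all $i$. In the proof of Theorem~\ref{thm:suff}, all arcs of $\mathcal{A}$ then have nonnegative weight, and $F$ contains no past values of $w^{Y}$.
\end{proof}

If all possible edges are present, a shortest linking visits no state outside $Y$. Hence almost all systems without any sparsity are non-flat for $n>m$.

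\begin{example}
The academic example of \cite{DKS} reads
\[
x^{1,+}=u^{1}\,,\quad x^{2,+}=u^{2}\,,\quad x^{3,+}=x^{3}+x^{1}u^{2}+x^{2}u^{1}\,.
\]
The only edge leaving $x^{3}$ is its loop, so a balanced set would contain $x^{3}$. Its second vertex would be $x^{j}$ or $u^{j}$ for some $j\in\{1,2\}$, which can be reached from no input but $u^{j}$. The other input reaches $x^{3}$ both directly and through its own state. This gives two linkings of different lengths, and there is no balanced set. Thus almost all systems with the graph of this flat example are non-flat. Generic linear systems with this graph are controllable and hence flat, which shows that some lower bound on the degree is needed in Definition~\ref{def:generic}.
\end{example}

\section{Euler-Discretizations and Computational Complexity}\label{sec:applications}

In this section we first adapt the characterization to discretized continuous-time models, and then examine the effort of finding a balanced set.

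\subsection{Euler-Discretizations}

For a continuous-time system $\dot{x}=f(x,u)$ and a sampling time $T$, the explicit and the implicit Euler-discretization are
\begin{align}
x^{+}&=x+Tf(x,u)\,,\label{eq:explicit}\\
x^{+}&=x+Tf(x^{+},u)\,.\label{eq:implicit}
\end{align}
If $f^{i}$ does not depend on $x^{i}$, then $x^{i}$ enters the $i$-th equation of \eqref{eq:explicit} in a non-generic way. So Theorem~\ref{thm:main} does not apply directly, but its proof does.

\begin{thm}\label{thm:euler}
Let $T>0$ be fixed. For almost all $f$ with a given submersive graph $G$, each of the systems \eqref{eq:explicit} and \eqref{eq:implicit} is flat if and only if $G$ has a covering set. In this case \eqref{eq:explicit} is forward-flat.
\end{thm}

\begin{proof}
For almost all $f$ the matrices $I\pm T\partial_{x}f(0)$ are regular. Then \eqref{eq:implicit} can be solved locally for $x^{+}$, and both systems are submersive. The substitution $\tilde{x}(k)=x(-k)$, $\tilde{u}(k)=u(-k-1)$ turns \eqref{eq:implicit} into \eqref{eq:explicit} with $-T$ in place of $T$, and preserves flatness in the sense of Definition~\ref{def:flat}. It thus suffices to treat \eqref{eq:explicit} for $T\neq0$. Let $G^{\circ}$ be $G$ with a loop added at every state that lacks one. By Corollary~\ref{cor:loops}, the balanced sets of $G^{\circ}$ are the covering sets of $G$.

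Let $Y$ be covering. For \eqref{eq:explicit}, the matrix in \eqref{eq:det} is $-T\partial_{w^{V\setminus Y}}f(0)$. The $n$ edges of a linking provide a nonzero monomial in its determinant, so it is regular for almost all $f$. Theorem~\ref{thm:suff} and Corollary~\ref{cor:loops}, applied to $G^{\circ}$, show that \eqref{eq:explicit} is forward-flat.

For the converse we make two changes in Section~\ref{sec:necessity}. First, in Definition~\ref{def:nondeg} we count, in place of each value $f^{i}(z)$, an arbitrary pair of numbers with difference $Tf^{i}(z)$. The right-hand side of \eqref{eq:interp} becomes $(\xi_{l}-\xi_{l'})/T$. The Jacobian matrix with respect to $p$ is unchanged, so Lemma~\ref{lem:nondeg} remains valid.

Second, in the proof of Theorem~\ref{thm:nec} we use the occurrences of $G^{\circ}$, of which there are at most $2n+|E|<N$, but we define $R_{i}$, $W_{i}$ and $Z_{i}$ with the predecessors in $G$. Changing $\gamma$ only at position $a_{i}$, or only at position $b_{i}+1$, changes exactly one of the terms on the left-hand side of
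\[
w_{\gamma}^{i}(1)-w_{\gamma}^{i}(0)=Tf^{i}(w_{\gamma}^{P_{i}}(0))\,.
\]
Hence both positions belong to $R_{i}$, and the windows of $(i,0)$ and $(i,1)$ lie in $W_{i}$. This is the conclusion of Step~1. Steps~2 and~3 apply as they stand, with the pairs $w_{\gamma}^{i}(k_{i}+1)$, $w_{\gamma}^{i}(k_{i})$, and yield a balanced set of $G^{\circ}$.
\end{proof}

\begin{example}
The induction motor in \cite[Ex.~2]{DKS} has a continuous-time model with the dependencies
\[
f^{1}(x^{2},u^{2})\,,\quad f^{2}(x^{2},u^{1})\,,\quad f^{3}(x^{1},x^{2},u^{2})\,.
\]
The paths $u^{1}\to x^{2}\to x^{1}$ and $u^{2}\to x^{3}$ form a linking to $Y=\{x^{1},x^{3}\}$. Every linking to $Y$ passes through $x^{2}$, the only successor of $u^{1}$. So $Y$ is covering, and the flatness of the implicit Euler-discretization observed in \cite{DKS} is shared by almost all models with this graph.
\end{example}

\subsection{Computational Complexity}

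Structural controllability can be decided by a reachability test and a matching. The situation is different for generic flatness, since the set $Y$ has to be chosen.

\begin{thm}\label{thm:np}
Deciding whether a submersive graph has a balanced set is NP-complete. For every fixed number $m$ of inputs, it can be done in polynomial time.
\end{thm}

\begin{proof}
For a given $Y$, the smallest and the largest weight of an assignment are the values of two weighted bipartite matching problems. By Lemma~\ref{lem:assign}, we can thus check in polynomial time whether $Y$ is balanced. This shows membership in NP. For fixed $m$, it suffices to try all $\binom{n+m}{m}$ sets.

We reduce from the NP-complete problem of whether a simple undirected graph $H$ has an independent set of $t\geq1$ vertices \cite{GJ}. Let the vertices of $H$ be numbered. The graph $G$ is built as follows.
\begin{itemize}
\item A vertex $a$ of $H$ receives $\deg(a)+1$ inputs $u_{a,l}$. For each of them there is a state $x_{a,l}$ with the single predecessor $u_{a,l}$.
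\item An edge $\{a,b\}$ of $H$ with $a<b$ receives a state whose predecessors are itself, all $u_{a,l}$ and all $x_{b,l}$.
\item There are $t$ further states $c_{1},\dots,c_{t}$. The predecessors of each are itself and all inputs.
\end{itemize}
This graph is submersive and has polynomial size. We call the states of the last two kinds terminals. Their loops are the only cycles of $G$ and the only edges leaving them. Thus a set $Y$ that has a linking satisfies Definition~\ref{def:balanced}(c) exactly if it contains all terminals.

Consider such a set. Each of its other elements can be reached from a single input only. Let $J$ be the set of the remaining inputs. The linkings to $Y$ correspond to the bijections between $J$ and the terminals in which the state of each edge is served by an input of one of its endpoints. Up to a constant, the length of a linking is the number of edges of $H$ served by their endpoint with the larger number. Conversely, every $J\subset U$ that admits such a bijection arises from the set $Y$ consisting of the terminals and $U\setminus J$.

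Suppose that $Y$ is balanced. Fix a linking, and let $S$ be the set of vertices of $H$ with an input that serves some $c_{i}$. If an edge at $a\in S$ were served by its other endpoint, we could exchange the two inputs concerned, which changes the length by one. So every $a\in S$ serves all its edges, and $S$ is independent. Each $a\in S$ then has exactly one input left for the states $c_{i}$, whence $|S|=t$.

Now let $S$ be an independent set with $|S|=t$. List the vertices of $H$ such that those of $S$ come first, and let $\rho(a)$ be the number of edges whose endpoint listed first is $a$. Let $J$ contain all inputs of the vertices in $S$, and $\rho(a)$ inputs of every other vertex $a$. We obtain a bijection by serving each edge from its endpoint listed first, and the states $c_{i}$ from the $t$ spare inputs of $S$.

In any bijection, the inputs of $S$ can only serve the states $c_{i}$ and the edges at $S$. These are $t+\sum_{a\in S}\deg(a)$ terminals, as many as $S$ has inputs, so all of them are served by $S$. For the $\rho(a)$ inputs of the next vertex $a$ in the list, exactly $\rho(a)$ terminals remain available, and so on. By induction, every edge is served by its endpoint listed first. Hence all linkings have the same length, and the set $Y$ belonging to $J$ is balanced.
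\end{proof}

\section{Conclusion}

We have determined the submersive graphs for which almost all discrete-time systems are flat around an equilibrium, when both forward- and backward-shifts are admitted. They are the graphs with a balanced set. For a generic system it is therefore enough to look for a flat output among its own variables, and flatness coincides with $C^{0}$-flatness and with linearizability by a regular dynamic feedback. Deciding the graph condition is NP-complete, but takes polynomial time for a fixed number of inputs. The necessary condition does not extend to individual degenerate systems, as the academic example of \cite{DKS} shows. Two questions remain open. The degree $N^{2}$ in Definition~\ref{def:generic} stems from an interpolation argument, and we do not know whether a degree independent of the graph would suffice. It would also be of interest to find the corresponding graph conditions for restricted classes, such as input-affine systems or networks with additive coupling.

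\end{document}
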